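# Acceleration and its limits for nondegenerate min-max optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamiltonian Gradient Descent (HGD) converges linearly on smooth min-max objectives whose Hessians have all singular values in $[\mu,L]$, whether or not they are convex-concave. With $\kappa=L/\mu$, the best known bound for this class is $O(\kappa^2\log(1/\epsilon))$ gradient evaluations, while quadratics need only $O(\kappa\log(1/\epsilon))$. We prove that the rate for quadratics is unattainable: every first-order method, even a randomized one, needs $\Omega(\kappa^{3/2}\log(1/\epsilon))$ queries. The bound already holds when the Hessian lies between two unknown matrices of equal inertia. For that class we give an accelerated Hamiltonian method that matches it up to a factor $\log^2\kappa$.

## 1 Introduction

We study smooth unconstrained problems
$$\min_{x_1}\max_{x_2}\ g(x_1,x_2)$$
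with no assumption of convexity or concavity. Abernethy, Lai and Wibisono [ALW19] showed that such problems can still admit global last-iterate rates. Their method, HGD, is gradient descent on the Hamiltonian $\mathcal H=\frac12\|\nabla g\|^2$. Each of their settings, including the "sufficiently bilinear" one, is handled by showing that the Hessian of $g$ is uniformly nonsingular. This makes $\mathcal H$ satisfy the Polyak-Łojasiewicz (PL) condition.

If the singular values of the Hessian lie in $[\mu,L]$, their bound is of order $\kappa^2\log(1/\epsilon)$, plus a term involving third derivatives. Su, Zhang and Zhao [SZZ26a, SZZ26b] recently removed that term. The factor $\kappa^2$ has remained.

There is good reason to hope for $\kappa$ instead, since Krylov methods achieve it on indefinite quadratics. In strongly convex minimization, and in strongly convex-strongly concave games, nonlinear problems have the same order of complexity as quadratic ones. This suggests a question:

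> *Can Hamiltonian descent be accelerated to the rate that is optimal for quadratics?*

**Our Contribution.** The answer is no, and it remains no for every other first-order method. We prove a lower bound of $\Omega(\kappa^{3/2}\log(1/\epsilon))$. To our knowledge, it is the first lower bound for this class that exceeds the one for quadratics.

The hard objectives are *sandwiched*: their Hessians lie between two fixed matrices of the same inertia. We show that on sandwiched objectives partial acceleration is possible, and that the optimal exponent is exactly $3/2$. The table gives the coefficient of $\log(1/\epsilon)$.

| Class | Lower bound | Upper bound |
|---|---|---|
| Strongly convex | $\sqrt\kappa$ [NY83] | $\sqrt\kappa$ [Nes83] |
| Indefinite quadratic | $\kappa$ [Nem92] | $\kappa$ [PS75, Nem92] |
| Sandwiched | $\kappa^{3/2}$ (Theorem 3.2) | $\kappa^{3/2}\log^2\kappa$ (Theorem 3.1) |
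| Nondegenerate | $\kappa^{3/2}$ (Theorem 3.2) | $\kappa^2$ [SZZ26a] |

We do not close the gap in the last row.

Section 2 gives definitions and related work. Section 3 presents the algorithm and the two main theorems, and Section 4 explains their proofs. Section 5 returns to the full nondegenerate class. The appendices complete the proofs.

## 2 Background

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms. Fix $0<\mu\le L$ and let $\kappa=L/\mu$.

**Definition 2.1 (Nondegenerate).** A symmetric matrix is $(\mu,L)$-nondegenerate if its eigenvalues lie in $[-L,-\mu]\cup[\mu,L]$. The class $\mathcal N(\mu,L)$ consists of the $C^2$ functions whose Hessian is $(\mu,L)$-nondegenerate everywhere.

**Definition 2.2 (Sandwiched).** A $C^2$ function $g$ belongs to $\mathcal S(\mu,L)$ if there are $(\mu,L)$-nondegenerate matrices $A_-,A_+$ with equally many negative eigenvalues such that
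$$A_-\preceq\nabla^2g(x)\preceq A_+\qquad\text{for all }x.$$

By Weyl's monotonicity theorem, every symmetric matrix between $A_-$ and $A_+$ is $(\mu,L)$-nondegenerate. Hence $\mathcal S(\mu,L)\subseteq\mathcal N(\mu,L)$.

For $g\in\mathcal N(\mu,L)$, the Hadamard-Lévy theorem shows that $\nabla g$ is a bijection and that
$$\mu\|x-x'\|\le\|\nabla g(x)-\nabla g(x')\|\le L\|x-x'\|;\tag{1}$$
see [SZZ26a, Lemma 2.1]. In particular, $g$ has exactly one critical point.

**Notation.** We put $x=(x_1,x_2)$. In [ALW19] results are stated for $\xi=(\partial_{x_1}g,-\partial_{x_2}g)$ and its Jacobian $J$. We have $\|\xi\|=\|\nabla g\|$, and $g\in\mathcal N(\mu,L)$ says exactly that $\mu^2I\preceq JJ^\top\preceq L^2I$.

### 2.2 Notions of convergence and complexity

As in [ALW19], progress is measured by the gradient norm. A *first-order method* receives $\mu$, $L$, the dimension and a starting point $x^{(0)}$. It is not given $A_\pm$. A query at $x$ returns $g(x)$ and $\nabla g(x)$. The queries and the output $x_{\rm out}$ may depend arbitrarily on earlier answers and on a random seed.

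A method *achieves accuracy $\epsilon$* on a class if
$$\mathbb E\|\nabla g(x_{\rm out})\|\le\epsilon\|\nabla g(x^{(0)})\|$$
in every dimension, for every $g$ in the class and every $x^{(0)}$.

### 2.3 Related work

**Rates under nondegeneracy.** The method of [SZZ26a] descends a smooth substitute for $\mathcal H$ built from two Moreau envelopes. Our function $\Phi$ below is a variant of that idea. In [SZZ26b] the $\kappa^2$ rate is obtained by alternating descent and ascent steps. The PL condition alone permits no acceleration [YFL23], so an improvement must use more structure.

**Sandwiched Hessians.** Two-sided matrix bounds on the Hessian are a classical nonresonance condition [Laz72]. Gramlich, Ebenbauer and Scherer [GES20] design algorithms for this class when $A_\pm$ are known and can be used for preconditioning. We treat the case in which they are unknown.

**Techniques.** Searching along the sum of past gradients goes back to Nemirovski [Nem82]. Our lower bound uses chain constructions and random rotations as in [CDHS20]. Linear chains were inserted between nonlinear links in [LTZJ21, ZYG+21] for nonconvex-strongly concave problems. Our treatment of randomization resembles the block Krylov reduction of [CDL+23]. The main new ingredients are an averaged form of (1), and a way to insert linear chains without multiplying the condition number.

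## 3 Accelerated Hamiltonian Descent

Dividing $g$ by $L$, we describe the algorithm for $L=1$. Let
$$D(x,v)=\tfrac12\big(g(x+v)-g(x-v)\big),$$
and for an *anchor* vector $u$ define
$$\Phi(x)=\max_v\big\{D(x,v)-2\|v\|^2\big\},\qquad \Psi_u(x)=\max_v\big\{D(x,v)-2\|v\|^2+\tfrac12\|v-u\|^2\big\}.$$
Both maximizations are strongly concave. The function $\Phi$ is a finite-difference Hamiltonian, within constant factors of $\mathcal H$. The function $\Psi_u$ also charges for moving the maximizer away from $u$.

To *evaluate* either function at $x$ with tolerance $\delta$, run gradient ascent in $v$ from $0$ with step-size $1/5$, until the $v$-gradient has norm at most $2\delta$. This returns a vector $v$ and its objective value, which we denote by $\hat\Phi(x)$ or $\hat\Psi_u(x)$.

One round of **Accelerated Hamiltonian Descent (AHD)** maps $x^{(k)}$ to $x^{(k+1)}$ as follows. Let $r=\|\nabla g(x^{(k)})\|$, and stop if $r=0$. Use the tolerance $\delta=r/(1000\kappa)$ and put $T=\lceil\sqrt\kappa\,\rceil$.

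1. Evaluate $\Phi$ at $x^{(k)}$ and let $u$ be the returned vector. Set $z_0=x^{(k)}$ and $p_0=0$.
2. For $i=1,\dots,T$:
   - **Line search.** If $p_{i-1}=0$, set $y_i=z_{i-1}$. Otherwise let $e=-p_{i-1}/\|p_{i-1}\|$ and $[t_-,t_+]=[0,5\kappa r]$. While $t_+-t_->\delta$, take the midpoint $t$. It replaces $t_-$ if $\hat\Psi_u(z_{i-1}+te)\le\hat\Psi_u(z_{i-1}+t_-e)$, and replaces $t_+$ otherwise. At the end set $y_i=z_{i-1}+t_-e$.
   - **Gradient step.** Evaluate $\Psi_u$ at $y_i$, obtaining $v_i$. Set
   $$w_i=\tfrac12\big(\nabla g(y_i+v_i)-\nabla g(y_i-v_i)\big),\qquad z_i=y_i-\tfrac12w_i,\qquad p_i=p_{i-1}+w_i.$$
3. Let $x^{(k+1)}$ minimize $\hat\Phi$ over $\{y_1,\dots,y_T,z_T\}$.

### 3.1 Convergence rate and lower bound

**Theorem 3.1.** *Let $g\in\mathcal S(\mu,L)$. Each round of AHD makes $O(\sqrt\kappa\log^2(2\kappa))$ queries, and*
$$\|\nabla g(x^{(k)})\|\le\sqrt{5/3}\,\Big(1-\frac1{1000\kappa}\Big)^{k/2}\|\nabla g(x^{(0)})\|.$$
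*Thus AHD achieves accuracy $\epsilon\le\frac12$ with $O(\kappa^{3/2}\log^2(2\kappa)\log(1/\epsilon))$ queries.*

Our main result shows that this is optimal up to the factor $\log^2(2\kappa)$.

**Theorem 3.2.** *There are absolute constants $c,\kappa_0>0$ such that the following holds for all $\kappa\ge\kappa_0$ and $\epsilon\in(0,1)$. If a randomized first-order method makes at most $N$ queries and achieves accuracy $\epsilon$ on $\mathcal S(\mu,L)$, then*
$$N\ge c\,\kappa^{3/2}\log(1/\epsilon).$$
*This remains true if $g$ is promised to be $C^\infty$ with a Lipschitz Hessian. In particular, the bound holds for $\mathcal N(\mu,L)$.*

No common bound on the Lipschitz constant of the Hessian is imposed here.

### 3.2 Explanation of the sandwich condition

Taking $A_-=\mu I$ and $A_+=LI$ gives the smooth strongly convex functions. Taking $A_-=A_+$ gives the nondegenerate quadratics.

The condition also covers the settings of [ALW19] with a fixed coupling matrix $C$. Suppose $C$ is square with singular values in $[\gamma,\Gamma]$, where $\gamma>0$.

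- If $g=\hat g(x_1,x_2)+x_1^\top Cx_2$ and $\hat g$ is $\ell$-smooth with $\ell<\gamma$, take $A_\pm=\begin{pmatrix}\pm\ell I&C\\C^\top&\pm\ell I\end{pmatrix}$. Then $g\in\mathcal S(\gamma-\ell,\Gamma+\ell)$.
- If $g=f(x_1)+x_1^\top Cx_2$ and $f$ is $\ell$-smooth, take $A_\pm=\begin{pmatrix}\pm\ell I&C\\C^\top&0\end{pmatrix}$. Then $g\in\mathcal S(\gamma^2/(\gamma+\ell),\Gamma+\ell)$.

A method that is told such structure can be faster than AHD.

Every sandwiched objective is a min-max problem in suitable coordinates. Let $X$ be the positive spectral subspace of $A_-$, and $Y$ the negative spectral subspace of $A_+$. Then $g$ is strongly convex along $X$ and strongly concave along $Y$. Equality of inertia makes these subspaces complementary, so the critical point is a global min-max for the splitting $X\oplus Y$. This splitting is unknown and need not be orthogonal. Theorem 3.2 does not assume that it is the nominal splitting $(x_1,x_2)$.

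## 4 Proof sketches for the main results

### 4.1 An averaged form of nondegeneracy

The PL condition for $\mathcal H$ comes from $\|v\|\le\|Av\|/\mu$ for a single Hessian $A$. Acceleration needs a version of this inequality for averages.

**Lemma 4.1.** *Let $A_\pm$ be as in Definition 2.2. Let $w_i=A_iv_i$ with $A_-\preceq A_i\preceq A_+$ for $i=1,\dots,T$. Write $\bar v,\bar w$ for the averages and $V=\frac1T\sum_i\|v_i-\bar v\|^2$. Then*
$$\|\bar v\|\le\frac2\mu\|\bar w\|+\sqrt{\kappa V}.$$

The triangle inequality would give $\kappa\sqrt V$ as the last term, which is too weak for any acceleration.

*Proof.* Replacing $A_+$ by $A_++\eta I$ and letting $\eta\downarrow0$, we may assume $\Delta=A_+-A_-\succ0$. Every pair $(v,w)$ then has a unique decomposition
$$v=v_++v_-,\qquad w=A_+v_++A_-v_-.$$
Define the quadratic form $Q(v,w)=v_+^\top\Delta v_-$. For every pair, $Q(v,w)\le\frac14v^\top\Delta v\le\frac L2\|v\|^2$.

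Put $Z_i=\Delta^{-1/2}(A_i-A_-)\Delta^{-1/2}$, so that $0\preceq Z_i\preceq I$. Then
$$Q(v_i,w_i)=v_i^\top\Delta^{1/2}Z_i(I-Z_i)\Delta^{1/2}v_i\ge0.$$
Since $Q$ is quadratic,
$$Q(\bar v,\bar w)=\frac1T\sum_iQ(v_i,w_i)-\frac1T\sum_iQ(v_i-\bar v,w_i-\bar w)\ge-\frac L2V.$$

Let $R=A_-^{-1}-A_+^{-1}$, so $\|R\|\le2/\mu$. All matrices $A_s=A_-+s\Delta$ with $s\in[0,1]$ are invertible, which gives $R=\int_0^1A_s^{-1}\Delta A_s^{-1}\,ds\succeq0$.

Decompose $(\bar v,\bar w)$ as above and set $e=A_+\bar v_+-A_-\bar v_-$. Because $A_+RA_-=\Delta$,
$$e^\top Re=\bar w^\top R\bar w-4Q(\bar v,\bar w).$$
Therefore $\|Re\|^2\le\frac2\mu e^\top Re\le\frac4{\mu^2}\|\bar w\|^2+4\kappa V$. The lemma follows from the identity $\bar v=\frac12(A_+^{-1}+A_-^{-1})\bar w-\frac12Re$. ∎

### 4.2 Proof sketch for Theorem 3.1

Normalize $L=r=1$ and ignore evaluation errors. Suppose a round decreases $\Phi$ by $\Gamma$. The gradient steps give $\sum\|w_i\|^2=O(\Gamma)$. The line searches prevent the $w_i$ from adding up coherently, so $\|\bar w\|=O(\sqrt\Gamma/T)$. The anchor gives $\|v_i-u\|^2=O(\Gamma)$.

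Since $\|u\|$ is of order $1$, Lemma 4.1 yields
$$1\lesssim\kappa\sqrt\Gamma/T+\sqrt{\kappa\Gamma}.$$
For $T\approx\sqrt\kappa$ this forces $\Gamma\gtrsim1/\kappa$. Appendix A gives the full proof.

### 4.3 The hard objective for Theorem 3.2

Fix integers $m\ge2$ and $n\ge1$, and let $\nu=1/m^2$. The *visible* vector $z$ has $n$ blocks. Block $j$ is
$$(t_{j,1},\lambda_{j,1},\dots,t_{j,m},\lambda_{j,m},\alpha_j,\beta_j).$$
There is also a *hidden* vector $y=(a,b,c)\in\mathbb R^{3n}$. Put $a_0=1$ and
$$F_j=a_{j-1}-a_j,\qquad s_j=b_j-4a_j,\qquad\theta_j=t_{j,1}+s_j,\qquad\ell_j=\lambda_{j,m}/\sqrt m,$$
$$W_j=\frac{t_{j,1}\lambda_{j,1}}{\sqrt m}+\sum_{i=2}^mt_{j,i}(\lambda_{j,i}-\lambda_{j,i-1})-\frac12\ell_j^2.$$
Define the quadratic function
$$\begin{aligned}G(z,y)=\sum_{j=1}^n\Big[\,&b_jF_j+\tfrac\nu2(a_j^2-b_j^2)+10(\alpha_j-a_j)^2-10(\beta_j-b_j)^2\\&+2F_j^2-c_jF_j+\tfrac12(\theta_j-c_j)^2+s_j\ell_j+W_j\Big].\end{aligned}\tag{2}$$
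The hard objective is a smoothed and randomly rotated version of
$$z\mapsto\min_{a,c\ge0}\ \max_{b\ge0}\ G(z,y).$$

The first line of (2) is a bilinear chain whose solution decays over about $m^2$ links. The second line locks each link. The sign constraints hold $a_j$ and $b_j$ at zero until the method has crossed the linear chain $W_j$, which takes $2m$ queries.

At the critical point, $W_j$ carries only the small difference $F_j$. The locks contribute additively to the condition number, which stays $O(m^2)$. A constant factor of progress therefore costs about $m\cdot m^2\approx\kappa^{3/2}$ queries. Appendix B proves the following precise statement.

**Proposition 4.2.** *There are absolute constants $L_0,C_0,C_1$ with the following property. Let $m\ge2$ and $N\ge0$ be integers, and put $\mu_0=1/(C_0m^2)$. There is a random $C^\infty$ function $g\in\mathcal S(\mu_0/2,2L_0)$, with Lipschitz Hessian and $\|\nabla g(0)\|\le C_1$, such that every method making $N$ queries from $x^{(0)}=0$ satisfies*
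$$\Pr\Big[\|\nabla g(x_{\rm out})\|\ge\frac{\mu_0}{16}e^{-N/m^3}\Big]\ge\frac12.$$

*Proof of Theorem 3.2.* Let $m=\lfloor\sqrt{\kappa/(4L_0C_0)}\rfloor$, which is at least $2$ for large $\kappa$. After rescaling we may assume $L=2L_0$, and then $\mu\le\mu_0/2$.

Suppose $N$ queries achieve accuracy $\epsilon$. Restarting the method $k$ times with fresh randomness achieves accuracy $\epsilon^k$ with $kN$ queries. Proposition 4.2 gives
$$C_1\epsilon^k\ge\frac{\mu_0}{32}e^{-kN/m^3}.$$
Taking $k$-th roots and letting $k\to\infty$ yields $N\ge m^3\log(1/\epsilon)$. ∎

## 5 Extension to all nondegenerate objectives

AHD does not need the sandwich condition in order to converge. Without it, the same algorithm recovers the rate of [SZZ26a] up to logarithms.

**Theorem 5.1.** *On $\mathcal N(\mu,L)$, AHD achieves accuracy $\epsilon\le\frac12$ with $O(\kappa^2\log^2(2\kappa)\log(1/\epsilon))$ queries.*

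The proof is in Appendix A.3. The optimal exponent for $\mathcal N(\mu,L)$ lies in $[3/2,2]$. By Theorem 3.1, a lower bound with exponent above $3/2$ would have to use objectives that admit no sandwich with comparable constants.

## A Proofs of the upper bounds

Throughout this appendix $L=1$ and $g\in\mathcal N(1/\kappa,1)$.

### A.1 Properties of $\Phi$ and $\Psi_u$

We have
$$\nabla_xD=\tfrac12\big(\nabla g(x+v)-\nabla g(x-v)\big),\qquad\nabla_vD=\tfrac12\big(\nabla g(x+v)+\nabla g(x-v)\big).$$
By the parallelogram law, $\nabla D$ is $1$-Lipschitz jointly in $(x,v)$. The $v$-Hessians of the objectives defining $\Phi$ and $\Psi_u$ therefore have spectra in $[-5,-3]$ and $[-4,-2]$, respectively. Let $v^*(x)$ and $v_u(x)$ be their maximizers.

**Lemma A.1.** *For all $x$ and $u$:*

1. $\frac1{10}\|\nabla g(x)\|^2\le\Phi(x)\le\frac16\|\nabla g(x)\|^2$, *and* $\frac15\|\nabla g(x)\|\le\|v^*(x)\|\le\frac13\|\nabla g(x)\|$.
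2. $\Phi(x)+\frac13\|v_u(x)-u\|^2\le\Psi_u(x)\le\Phi(x)+\frac34\|v^*(x)-u\|^2$.
3. $\nabla\Psi_u(x)=\nabla_xD(x,v_u(x))$, *and this map is $2$-Lipschitz.*

*Proof.* At $v=0$, the objective defining $\Phi$ has value $0$ and gradient $\nabla g(x)$. Its curvature bounds give part 1.

Strong concavity gives the two inequalities
$$\Phi(x)\le\Psi_u(x)-\min_v\big\{\|v-v_u\|^2+\tfrac12\|v-u\|^2\big\},$$
$$\Psi_u(x)\le\Phi(x)+\max_v\big\{\tfrac12\|v-u\|^2-\tfrac32\|v-v^*\|^2\big\}.$$
The minimum is $\frac13\|v_u-u\|^2$ and the maximum is $\frac34\|v^*-u\|^2$, which proves part 2.

The formula in part 3 is Danskin's theorem. Strong concavity makes $v_u$ a $\frac12$-Lipschitz function of $x$, and the bound follows. ∎

Each ascent step of an evaluation multiplies the norm of the $v$-gradient by at most $3/5$. At termination, the returned vector is within $\delta$ of the maximizer. The returned value lies below the true value by at most $\delta^2$. In particular,
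$$\|w_i-\nabla\Psi_u(y_i)\|\le\delta.\tag{3}$$

### A.2 Proof of Theorem 3.1

Consider one round. Replacing $g$ by $g(r\,\cdot)/r^2$, we may assume $r=1$. Write $\Psi=\Psi_u$ and $\Phi_0=\Phi(z_0)$. By Lemma A.1,
$$\Phi_0\le\tfrac16,\qquad\Psi(z_0)\le\Phi_0+\delta^2,\qquad\|u\|\ge\tfrac15-\delta.$$

**One inner step.** Suppose $\Psi(z_{i-1})\le\frac25$. We claim that
$$\Psi(y_i)\le\Psi(z_{i-1})+\delta^2,\qquad\langle w_i,p_{i-1}\rangle\le4\delta\|p_{i-1}\|.\tag{4}$$
This is trivial if $p_{i-1}=0$.

Otherwise, Lemma A.1 gives $\|\nabla g(z_{i-1})\|\le2$. By (1), the gradient at $z_{i-1}+5\kappa e$ has norm at least $3$, so $\hat\Psi\ge\frac9{10}-\delta^2$ there. Hence the value of $\hat\Psi$ at $t_-$ is initially at most its values at $0$ and at $t_+$. Each bisection preserves this property. The first inequality in (4) follows.

The final interval has length $h\in(\delta/2,\delta]$, and
$$-\delta^2\le\Psi(y_i+he)-\Psi(y_i)\le h\langle\nabla\Psi(y_i),e\rangle+h^2.$$
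So $\langle\nabla\Psi(y_i),e\rangle\ge-3\delta$. Together with (3), this gives the second inequality in (4).

For the gradient step, smoothness and (3) give
$$\Psi(z_i)\le\Psi(y_i)-\tfrac14\|w_i\|^2+\tfrac\delta2\|w_i\|\le\Psi(y_i)-\tfrac18\|w_i\|^2+\tfrac12\delta^2.$$
Since $\frac16+3T\delta^2<\frac25$, induction shows that (4) holds for all $i$, and that
$$\Psi(y_i)\le\Phi_0+3T\delta^2,\qquad\Psi(z_T)\le\Phi_0+3T\delta^2-\tfrac18\sum_i\|w_i\|^2.\tag{5}$$

**Progress in a round.** Define
$$\Gamma=\Phi_0+3T\delta^2-\min\{\Phi(y_1),\dots,\Phi(y_T),\Phi(z_T)\}.$$
As $y_1=z_0$, we have $\Gamma\ge3T\delta^2$. By (5) and part 2 of Lemma A.1,
$$\sum_i\|w_i\|^2\le8\Gamma,\qquad\|v_i-u\|\le\sqrt{3\Gamma}+\delta\le3\sqrt\Gamma.\tag{6}$$
The point returned by the round satisfies
$$\Phi(x^{(k+1)})\le\Phi_0-\Gamma+(3T+1)\delta^2.\tag{7}$$

By (4), $\|p_i\|^2\le\|p_{i-1}\|^2+8\delta\|p_{i-1}\|+\|w_i\|^2$. Thus $P=\max_i\|p_i\|$ satisfies $P^2\le8T\delta P+8\Gamma$, and so
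$$\|\bar w\|=\|p_T\|/T\le8\delta+3\sqrt\Gamma/T.$$

Now let $g\in\mathcal S(1/\kappa,1)$. We have $w_i=A_iv_i$, where $A_i=\frac12\int_{-1}^1\nabla^2g(y_i+tv_i)\,dt$ lies between $A_-$ and $A_+$. By (6), $V\le9\Gamma$ and $\|\bar v-u\|\le3\sqrt\Gamma$. Lemma 4.1 gives
$$\tfrac15-\delta\le\|u\|\le3\sqrt\Gamma+16\kappa\delta+\frac{6\kappa\sqrt\Gamma}T+3\sqrt{\kappa\Gamma}\le16\kappa\delta+12\sqrt{\kappa\Gamma}.$$
Since $\kappa\delta=10^{-3}$, we obtain $\Gamma\ge2.25\cdot10^{-4}/\kappa$. Also $(3T+1)\delta^2\le7\cdot10^{-6}/\kappa$. As $\Phi_0\le\frac16$, inequality (7) yields
$$\Phi(x^{(k+1)})\le\Big(1-\frac1{1000\kappa}\Big)\Phi(x^{(k)}).$$
Part 1 of Lemma A.1 converts this into the stated bound on gradients.

**Cost.** A round makes $O(T\log(2\kappa))$ evaluations, all at points where $\|\nabla g\|\le2+5\kappa$. Each evaluation takes $O(\log(\kappa/\delta))=O(\log(2\kappa))$ queries. ∎

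### A.3 Proof of Theorem 5.1

Inequalities (6) and (7) and the cost estimate did not use the sandwich condition. By (1), $\|v_i\|\le\kappa\|w_i\|$. By (6), some $i$ has $\|w_i\|^2\le8\Gamma/T$. Using $T\le2\kappa^2$, we get
$$0.199\le\|u\|\le\kappa\sqrt{8\Gamma/T}+3\sqrt\Gamma\le8\kappa\sqrt{\Gamma/T}.$$
Hence $\Gamma\ge6\cdot10^{-4}\,T/\kappa^2$, while $(3T+1)\delta^2\le4\cdot10^{-6}\,T/\kappa^2$. By (7), each round multiplies $\Phi$ by at most $1-1/(1000\kappa^{3/2})$. ∎

## B Proof of Proposition 4.2

### B.1 Eliminating the hidden variables

Write (2) as
$$G(z,y)=\tfrac12z^\top Kz+y^\top(Bz+h)+\tfrac12y^\top My+\text{const}.$$
Each row of the Hessian of $G$ has a bounded number of nonzero entries, all of bounded size. So $\|K\|$ and $\|B\|$ are bounded by absolute constants. The vector $h$ comes from $a_0=1$ and has norm $\sqrt{18}$. The matrix $K$ is block diagonal with $n$ equal blocks $K_0$.

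Set $q_j=\theta_j-c_j+\ell_j$ and $H_j=b_j-c_j+4F_j$, with $H_{n+1}=0$. The hidden derivatives are
$$\begin{aligned}\partial_{a_j}G&=H_{j+1}-H_j-4q_j+\nu a_j-20(\alpha_j-a_j),\\\partial_{b_j}G&=F_j+q_j-\nu b_j+20(\beta_j-b_j),\\\partial_{c_j}G&=-F_j-\theta_j+c_j.\end{aligned}\tag{8}$$
Omitting the block index $j$, the visible derivatives are
$$\begin{aligned}&\partial_\alpha G=20(\alpha-a),&&\partial_\beta G=-20(\beta-b),\\&\partial_{t_1}G=\theta-c+\lambda_1/\sqrt m,&&\partial_{t_i}G=\lambda_i-\lambda_{i-1}\quad(2\le i\le m),\\&\partial_{\lambda_1}G=t_1/\sqrt m-t_2,&&\partial_{\lambda_i}G=t_i-t_{i+1}\quad(2\le i<m),\\&\partial_{\lambda_m}G=t_m+(s-\ell)/\sqrt m.\end{aligned}\tag{9}$$

Let $M_1$ and $M_2$ be the principal blocks of $M$ on $(a,c)$ and on $b$. The inequalities $2F^2-cF\ge-c^2/8$ and $(c+4a)^2\ge c^2/2-16a^2$ give $M_1\succeq\frac14I$. Also $M_2=-(19+\nu)I$. With $S=\operatorname{diag}(I,-I,I)$, it follows that
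$$y^\top SMy\ge\tfrac14\|y\|^2.\tag{10}$$

Define
$$\phi(u)=\min_{a,c\ge0}\ \max_{b\ge0}\ \big\{u^\top y+\tfrac12y^\top My\big\}.$$
This problem is strongly convex-strongly concave. Its unique saddle point $y(u)$ is characterized by
$$y\ge0,\qquad S(u+My)\ge0,\qquad y^\top S(u+My)=0.\tag{11}$$
We have $y(0)=0$, and $y(\cdot)$ is $4$-Lipschitz by (10). Danskin's theorem gives $\nabla\phi(u)=y(u)$.

Let $X_-=-M_1^{-1}$ and $X_+=-M_2^{-1}$, each padded with zeros to size $3n$.

**Lemma B.1.** *The function $\phi(u)-\frac12u^\top X_-u$ is convex, and $\phi(u)-\frac12u^\top X_+u$ is concave.*

*Proof.* For fixed $b$, completing the square shows that $u^\top y+\frac12y^\top My-\frac12u^\top X_-u$ is jointly convex in $(u,a,c)$. Maximizing over $b$ and then minimizing over $(a,c)\ge0$ preserves convexity.

For fixed $(a,c)$, the same expression with $X_+$ is jointly concave in $(u,b)$. Maximizing over $b\ge0$ and then minimizing over $(a,c)$ preserves concavity. ∎

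### B.2 The condition number

**Lemma B.2.** *There are absolute constants $L_0,C_0$ such that, with $\mu_0=1/(C_0m^2)$, the matrices $K$ and $A_\pm=K+B^\top X_\pm B$ are $(\mu_0,L_0)$-nondegenerate and have the same inertia.*

*Proof.* For a diagonal matrix $P\succeq0$, let
$$A(P)=K-B^\top(M+SP)^{-1}B.$$
By (10), $\|(M+SP)^{-1}\|\le4$, so $\|A(P)\|\le L_0$ for an absolute constant $L_0$. We will show that
$$\|z\|\le C_0m^2\|A(P)z\|\qquad\text{for all }z\text{ and }P.\tag{12}$$

This suffices. By continuity, the inertia of $A(P)$ is then constant. The matrices $A_-$, $A_+$ and $K$ are limits of $A(P)$: send $P$ to infinity on $b$, on $(a,c)$, or on all coordinates, respectively, and keep its other entries zero.

To prove (12), drop the affine part of $G$, so that $a_0=0$. Given $z$, put $y=-(M+SP)^{-1}Bz$. Then
$$p:=A(P)z=\nabla_zG,\qquad\langle Sy,\nabla_yG\rangle=-y^\top Py\le0.$$

The sums in (9) telescope:
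$$q_j=p_{t_{j,1}}+\frac1{\sqrt m}\sum_{i=2}^mp_{t_{j,i}},\qquad\tau_j:=\theta_j-\ell_j=\sqrt m\sum_{i=1}^mp_{\lambda_{j,i}}.$$
Viewing these quantities as vectors indexed by $j$, we obtain
$$\|q\|\le\sqrt2\,\|p\|,\qquad\|\tau\|\le m\|p\|,\qquad\theta=\tfrac12(c+q+\tau).\tag{13}$$

Summation by parts gives $\sum_ja_j(H_{j+1}-H_j)=\langle H,F\rangle$. Let $r^2=\|a\|^2+\|b\|^2$. By (8), and after cancelling the terms $\pm\langle b,F\rangle$,
$$0\ge\langle Sy,\nabla_yG\rangle=4\|F\|^2-2\langle c,F\rangle+\|c\|^2-\langle c,\theta\rangle+\nu r^2-\langle4a+b,q\rangle-\langle a,p_\alpha\rangle+\langle b,p_\beta\rangle.$$
Substitute (13) and use $4\|F\|^2-2\langle c,F\rangle+\frac14\|c\|^2\ge0$. This gives
$$\tfrac14\|c\|^2+\frac{r^2}{m^2}\le m\|c\|\|p\|+7r\|p\|\le8m\|p\|\Big(\tfrac14\|c\|^2+\frac{r^2}{m^2}\Big)^{1/2}.$$
Hence $\|c\|\le16m\|p\|$ and $r\le8m^2\|p\|$.

It remains to recover $z$. By (13), the vectors $\theta$ and $\ell=\theta-\tau$ have norm $O(m)\|p\|$. So $t_{\cdot,1}=\theta-s$, $\alpha$ and $\beta$ have norm $O(m^2)\|p\|$. By (9),
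$$\lambda_{j,i}=\sqrt m\,\ell_j-\sum_{k>i}p_{t_{j,k}},\qquad t_{j,i}=\frac{t_{j,1}}{\sqrt m}-\sum_{k<i}p_{\lambda_{j,k}},$$
where the second identity holds for $i\ge2$. Thus $\|\lambda\|\le m\|\ell\|+m\|p\|$ and $\|t\|\le2\|t_{\cdot,1}\|+m\|p\|$. Both are $O(m^2)\|p\|$, which proves (12). ∎

### B.3 The critical point

From now on $a_0=1$ again.

**Lemma B.3.** *There is a point $(z^\circ,y^\circ)$ with $\nabla G=0$, $y^\circ\ge0$ and $\alpha_n^\circ\ge e^{-2n/m^2}$.*

*Proof.* Start from $a_n>0$ and $b_{n+1}=0$, and define backwards
$$b_j=b_{j+1}+\frac\nu{1+2\nu}a_j,\qquad a_{j-1}=a_j+\nu b_j.$$
All these numbers are positive. Scale them so that $a_0=1$. Each backward step multiplies $\max(a_j,b_{j+1})$ by at most $1+2\nu$, so $a_n\ge e^{-2\nu n}$.

Now set
$$c_j=2F_j,\quad\alpha_j=a_j,\quad\beta_j=b_j,\quad\lambda_{j,i}=\sqrt mF_j,\quad t_{j,1}=F_j-s_j,$$
and $t_{j,i}=t_{j,1}/\sqrt m$ for $i\ge2$. Then $\theta_j=\ell_j=F_j=\nu b_j$, $q_j=0$ and $H_j=(1+2\nu)b_j$. Every expression in (8) and (9) vanishes. ∎

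### B.4 The locks

Assign level $2m(j-1)+2i-1$ to $t_{j,i}$, level $2m(j-1)+2i$ to $\lambda_{j,i}$, and level $2mj+1$ to $\alpha_j$ and $\beta_j$. Let $E_k$ be the span of the coordinates of level at most $k$. From (2), $KE_k\subseteq E_{k+1}$.

Let $\Pi\subset\mathbb R^{3n}$ be the cone of vectors $\pi$ satisfying
$$\pi_{c_j}\ge0,\qquad\pi_{b_j}\le-\pi_{c_j},\qquad\pi_{a_j}\ge4\pi_{c_j}\qquad\text{for all }j.$$
It contains the closed unit ball around the vector $e$ with entries $(e_{a_j},e_{b_j},e_{c_j})=(9,-3,1)$.

**Lemma B.4.** *If $0\le k<2mn$, $z\in E_k$ and $\pi\in\Pi$, then $B^\top y(Bz+h+\pi)\in E_{k+1}$.*

*Proof.* Choose $j$ with $2m(j-1)\le k<2mj$. Then $\ell_j=\alpha_j=\beta_j=0$, and all later blocks of $z$ vanish.

Let $y$ be the saddle point of $G(z,y)+\pi^\top y$ over $y\ge0$ under the extra constraints
$$a_i=b_i=0\quad(i\ge j),\qquad c_i=0\quad(i>j).$$
We check that $y$ satisfies (11) in these coordinates too.

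The variable $c_j$ carries no extra constraint, so $\sigma:=\partial_{c_j}G+\pi_{c_j}\ge0$. Since $\ell_j=0$, we have $q_j=\pi_{c_j}-F_j-\sigma$. Also $H_{j+1}=0$ and $H_j=4F_j-c_j$. By (8),
$$\partial_{b_j}G+\pi_{b_j}=\pi_{b_j}+\pi_{c_j}-\sigma\le0,$$
$$\partial_{a_j}G+\pi_{a_j}=c_j+4\sigma+\pi_{a_j}-4\pi_{c_j}\ge0.$$
For indices $i>j$, all three derivatives in (8) vanish, and the entries of $\pi$ have the required signs. Hence $y=y(Bz+h+\pi)$.

The only entries of $y$ that can be nonzero are $c_j$ and those with index below $j$. In (2), the visible variables that multiply them are $t_{j,1}$ and those in earlier blocks. All of these have level at most $2m(j-1)+1\le k+1$. ∎

### B.5 Smoothing

Given $N$, take $n=\lfloor N/(2m)\rfloor+1$. Then $N<2mn$ and $\alpha_n^\circ\ge\frac12e^{-N/m^3}$.

Enlarge $z$ to $n'\ge n$ blocks. Extend $K$ by further copies of $K_0$, and extend $B$ and $z^\circ$ by zeros. Lemma B.2 remains valid, because $K_0$ is $(\mu_0,L_0)$-nondegenerate. The spaces $E_k$ remain inside the first $n$ blocks.

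For $\eta\in(0,1)$, let $\phi_\eta$ be the convolution of $\phi$ with a smooth probability density supported in the ball of radius $\eta/2$. Define
$$\rho(z)=\sqrt{1+\|z\|^2},\qquad f(z)=\tfrac12z^\top Kz+\phi_\eta\big(Bz+h+\eta\rho(z)e\big).$$
Then $f$ is $C^\infty$, and
$$\nabla f=Kz+B^\top\nabla\phi_\eta+\eta\langle\nabla\phi_\eta,e\rangle\,z/\rho,\tag{14}$$
$$\nabla^2f=K+(B+\eta e\nabla\rho^\top)^\top\,\nabla^2\phi_\eta\,(B+\eta e\nabla\rho^\top)+\eta\langle\nabla\phi_\eta,e\rangle\nabla^2\rho.$$

In the next estimates, implied constants may depend on $m$ and $n$, but not on $n'$. By Lemma B.1, $X_-\preceq\nabla^2\phi_\eta\preceq X_+$. Moreover $\|\nabla\rho\|\le1$, $\|\nabla^2\rho\|\le1/\rho$, and $\|\nabla\phi_\eta\|=O(\rho)$ at the argument above. Therefore, uniformly in $z$,
$$A_--O(\eta)I\preceq\nabla^2f(z)\preceq A_++O(\eta)I.$$
The Hessian of $f$ is Lipschitz, since $\nabla^3\phi_\eta$ is bounded and $\|\nabla^3\rho\|=O(\rho^{-2})$.

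Lemma B.3 and (11) give $y(Bz^\circ+h)=y^\circ$ and $Kz^\circ+B^\top y^\circ=0$. So $\|\nabla f(z^\circ)\|=O(\eta)$. Also $\|\nabla f(0)\|\le4\|B\|\|h\|+O(\eta)$. We can thus fix $\eta$, independently of $n'$, so that
$$f\in\mathcal S(\mu_0/2,2L_0),\qquad\|\nabla f(0)\|\le C_1,\qquad\|\nabla f(z^\circ)\|\le\mu_0\alpha_n^\circ/8,\tag{15}$$
where $C_1$ is an absolute constant.

### B.6 The random rotation

Let $U$ be a uniformly random orthogonal matrix and put $g(x)=f(U^\top x)$. The first two properties in (15) pass to $g$.

Fix the seed of the method. Let $x_1,\dots,x_N$ be its queries and $x_{N+1}$ its output. Define
$$z_i=U^\top x_i,\qquad V_i=\operatorname{span}\{z_l,\nabla f(z_l):l\le i\}.$$

Condition on $z_1,\dots,z_i$ and on the restriction of $U$ to $V_i$. These determine all answers so far, and hence $x_{i+1}$. Conditionally, $U$ is uniform among the orthogonal matrices with that restriction. This follows by induction, since each step reveals only $U^\top x$ or $Up$ for a vector $x$ or $p$ that is already determined.

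Consequently, the component of $z_{i+1}$ orthogonal to $V_i$ is either zero or has a uniformly random direction in $V_i^\perp$. We may generate this direction by projecting a fresh Gaussian vector. So there are independent standard Gaussian vectors $\gamma_1,\dots,\gamma_{N+1}$ with
$$z_{i+1}\in V_i+\mathbb R\gamma_{i+1}.\tag{16}$$

View each vector $z$ as a $(2m+2)\times n'$ matrix whose columns are its blocks. Let $Y\subseteq\mathbb R^{n'}$ be the span of the rows of all the $\gamma_i$. Let $R$ be the space of matrices whose rows lie in $Y$. Then every $\gamma_i$ lies in $R$. Also $KR\subseteq R$, because $K$ acts as left multiplication by $K_0$.

Let $P_n$ be the projection onto the first $n$ blocks. Fix $\omega>0$ with
$$\omega\le\tfrac12,\qquad4\omega\|B\|\le\eta,\qquad8\omega\|z^\circ\|<\alpha_n^\circ.$$
The space $Y$ is uniformly random, and its dimension is at most $(2m+2)(N+1)$. Its orthogonal projection onto the first $n$ coordinates has expected squared Frobenius norm $n\dim Y/n'$. By Markov's inequality, for large $n'$ the following holds with probability at least $\frac12$:
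$$\|P_nr\|\le\omega\|r\|\qquad\text{for all }r\in R.$$

We work on this event. If $z=z'+r$ with $z'\in E_k$ and $r\in R$, then $\|z\|\ge\|(I-P_n)r\|\ge\|r\|/2$. Hence
$$\|P_nr\|\le2\omega\|z\|,\qquad\|Br\|=\|BP_nr\|\le\tfrac12\eta\rho(z).\tag{17}$$

For such a point $z$, the vector $\nabla\phi_\eta$ in (14) is an average of vectors $y(Bz'+h+\pi)$ with
$$\pi=\eta\rho(z)e+Br+\zeta,\qquad\|\zeta\|\le\eta/2.$$
By (17), $\|\pi-\eta\rho(z)e\|\le\eta\rho(z)$, so $\pi\in\Pi$. Lemma B.4 and (14) now give
$$\nabla f(E_k+R)\subseteq E_{k+1}+R\qquad(0\le k<2mn).$$
By (16) and induction, $V_i\subseteq E_i+R$ for $i\le N$. Thus $z:=z_{N+1}$ lies in $E_N+R$.

The coordinate $\alpha_n$ has level $2mn+1>N$, so (17) gives $|\alpha_n(z)|\le2\omega\|z\|$. Suppose that $\|z-z^\circ\|<\alpha_n^\circ/2$. Then $\|z\|\le2\|z^\circ\|$, and
$$\alpha_n^\circ/2<|\alpha_n(z)|\le4\omega\|z^\circ\|<\alpha_n^\circ/2,$$
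a contradiction. Hence $\|z-z^\circ\|\ge\alpha_n^\circ/2$. By (1) and (15),
$$\|\nabla g(x_{\rm out})\|=\|\nabla f(z)\|\ge\frac{\mu_0}2\cdot\frac{\alpha_n^\circ}2-\frac{\mu_0\alpha_n^\circ}8\ge\frac{\mu_0}{16}e^{-N/m^3}.$$
This holds with probability at least $\frac12$ for every seed, which proves Proposition 4.2. ∎
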